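# Reduction from Constrained to Unconstrained Adaptive Optimization in All Euclidean Norms at Once

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known black-box methods for imposing a convex constraint on an adaptive optimizer control the gradients in one norm at a time, and can destroy per-coordinate guarantees. We give a reduction that calls an arbitrary unconstrained algorithm once per iteration and solves one projection-type convex problem. For bounded gradients and iterates, it increases the second-moment matrix of the gradients by at most a factor $1+\eta$, for any $\eta\in(0,1]$, plus a logarithmic multiple of the identity. Every regret bound that is monotone in this matrix therefore carries over. A variant, which needs no prior gradient bound, extends Coordinate MetaGrad from boxes to all compact convex sets and preserves its regret bounds up to an absolute constant. This answers an open problem of van Erven, Koolen, and van der Hoeven. As an application, for bounded gradients on any compact convex set in $\mathbb R^d$, we match the regret bound of the best diagonal preconditioner within a factor $O(\sqrt{\log d})$ and an additive constant. This factor is optimal, whereas momentum-free projected methods with nondecreasing preconditioners lose $\Omega(d^{1/4})$ in the worst case.**

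***Index Terms*—Adaptive learning rate, black-box reduction, constrained nonconvex stochastic optimization, MetaGrad, regret.**

## I. Introduction

Adaptive-learning-rate optimization algorithms (ALROAs), such as AdaGrad [1], [2] and AMSGrad [3], use past gradients to rescale each direction. Iiduka [4] studied them for minimizing a differentiable, possibly nonconvex function $f$ over a closed convex set $X$. He called an algorithm an $\epsilon$-approximation if its iterates satisfy

$$\frac1K\sum_{k=1}^K\mathbb E\langle x_k-u,\nabla f(x_k)\rangle\le\epsilon^2\qquad(u\in X).\tag{1}$$

The left side is the expected average regret on the stochastic gradients. The order $K=O(\epsilon^{-4})$ obtained in [4] is the same for stochastic gradient descent and for every adaptive method considered there. The benefit of adaptivity lies in how the regret depends on the observed gradients. We ask how much of that dependence survives the constraint.

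### A. Existing results

There are two general ways to impose a constraint. The first, used in [1]–[4], is to project in the metric of a nondecreasing preconditioner. It competes with the best fixed preconditioner when $X$ has a matching shape, such as a box or an ellipsoid [2]; see also [5].

The second is the black-box reduction of Cutkosky and Orabona [6], refined in [7], [8]. It runs an unconstrained algorithm on modified gradients. In each iteration, the modified gradient is controlled in one chosen norm.

### B. Motivation

A per-coordinate bound involves $d$ seminorms simultaneously, so control in one norm does not preserve it. Van Erven, Koolen, and van der Hoeven met this obstacle with Coordinate MetaGrad, which they could define only on boxes. They asked whether an efficient method can preserve its regret bounds, and the resulting fast rates, on other domains [9, Section 7.2.1].

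A second motivation is the monotonicity condition on the preconditioners, which [4] regards as necessary. We would like to know what it costs on a general constraint set.

### C. Contribution

1. For bounded gradients and iterates, we construct a reduction that nearly preserves the whole second-moment matrix (Theorem IV.1). In the coordinatewise setting, a logarithmic additive term is unavoidable (Proposition IV.1).
2. We answer the question of [9] for all compact convex sets, up to an absolute constant factor (Theorem IV.2). The overhead per iteration is $O(d)$ operations and one minimization of a separable, convex, piecewise quadratic function over $X$.
3. If computation is unrestricted, continuous bounds that depend on sums of quadratic functions of the gradients transfer to compact convex subsets with no loss (Theorem IV.3).
4. For bounded gradients, and up to an additive constant, the optimal factor against the best diagonal preconditioner is $\Theta(\sqrt{\log d})$. For the momentum-free algorithms of [4], it is $\Omega(d^{1/4})$ (Theorem IV.4).

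**TABLE I.** Ways to impose a convex constraint.

| Method | Base algorithm | Control of the gradients |
|---|---|---|
| [1]–[4] | Preconditioned gradient step | Gradients are not modified |
| [6]–[8] | Arbitrary | One norm in each iteration |
| Theorem IV.1 | Arbitrary | All Euclidean norms, summed over time |
| Theorem IV.2 | Arbitrary, on a box | All coordinates, also with iterate-dependent weights |

### D. Comparisons of our results with recent studies

Particular adaptive bounds have been obtained by designing particular mirror descent or smoothing methods [10]–[12]. Our reductions do not use the internal structure of the base algorithm. Buzaglo and Kornowski [13] extended the online-to-nonconvex conversion of [14] to constraints, with Euclidean constants. Corollary IV.1 combines their conversion with the constant of the best diagonal metric.

The idea behind Theorem IV.1 is to let the projection learn its own metric. Directions in which the modified gradients have been too large receive exponentially more weight. The proof uses a one-step condition in the style of Blackwell [15] and the matrix exponential potential of [16]. We also borrow gradient clipping [17], the mixture of learning rates in Squint [18], repeated steps along separating hyperplanes [19], and polynomial designs [20]. Lower bounds for specific adaptive mirror descent rules appear in [21].

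Sections II and III give the notation and the problem. Section IV states the results, and Section V concludes. All proofs are in the Supplementary Material.

## II. Mathematical Preliminaries

### A. Notation and definitions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_H^2=\langle x,Hx\rangle$, and $\preceq$ for the semidefinite order. The projection onto $X$ in the $H$-norm is $P_{X,H}$.

An *online algorithm* outputs $x_k$ as a function of earlier vectors $g_1,\dots,g_{k-1}\in\mathbb R^d$, which we call gradients. For a horizon $K$, let

$$R_K(u)=\sum_{k\le K}\langle g_k,x_k-u\rangle,\qquad G=\sum_{k\le K}g_kg_k^\top,$$

$$a_i=\sum_{k\le K}g_{k,i}^2,\qquad V_i(u)=\sum_{k\le K}g_{k,i}^2(x_{k,i}-u_i)^2,\qquad\Gamma_i=\max_{k\le K}|g_{k,i}|.$$

For compact $X$, let $D_H=\max_{x,y\in X}\|x-y\|_H$, let $w_i$ be the width of $X$ along coordinate $i$, and put $w=\sum_iw_i$. The standard regret bound of the best fixed diagonal preconditioner in hindsight is

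$$\Psi_K=\inf_{H\succ0\text{ diagonal}}D_H\Big(\sum_{k\le K}\|g_k\|_{H^{-1}}^2\Big)^{1/2}.$$

### B. Assumptions on the constraint set, objective function, and gradient estimates

**Assumption II.1**

- (C1) $X$ is nonempty, closed, and convex. The convex subproblems in our algorithms are solved exactly, and ties are broken by least norm.
- (C2) $f=\mathbb E f_\xi$ and the $f_\xi$ are differentiable, with $\nabla f=\mathbb E\nabla f_\xi$. Finite sums are a special case.
- (C3) The estimate $\nabla f_{\mathcal S}$ averages $s$ fresh independent sample gradients.
- (C4) $\|\nabla f_\xi(x)\|_\infty\le\Gamma$ for all $\xi$ and all $x\in X$.

Condition (C1) holds throughout. Conditions (C2)–(C4) are used only in Corollary IV.1.

## III. The Problem of Imposing a Constraint

A *base algorithm* is an online algorithm whose outputs $z_k$ need not lie in $X$. In iteration $k$, a *reduction* reads $z_k$, outputs $x_k\in X$, receives $g_k$, and passes a vector $\tilde g_k$ to the base algorithm. A tilde marks the quantities of Section II-A computed from $(z_k,\tilde g_k)$.

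**Problem III.1** *Find a reduction for which $R_K$ is not much larger than $\tilde R_K$, while $\tilde G$, $\tilde a_i$, and $\tilde V_i$ are not much larger than $G$, $a_i$, and $V_i$.*

### A. Related work

*1) Projection in the metric of the preconditioner:* Without momentum or bias correction, and with nonincreasing learning rates absorbed into $H_k$, the algorithms of [4] have the form

$$x_{k+1}=P_{X,H_k}(x_k-H_k^{-1}g_k),\qquad x_1\in X,\qquad0\prec H_1\preceq H_2\preceq\cdots.\tag{2}$$

We allow $H_k$ to be any function of $g_1,\dots,g_k$, and it need not be diagonal.

*2) Reductions in one norm:* Suppose that $z_k$ lies outside a halfspace $X$ with outer unit normal $\nu$, and that $\langle g_k,\nu\rangle<0$. The Euclidean reduction of [7] passes on $\tilde g_k=g_k-\langle g_k,\nu\rangle\nu$. For

$$g_k=-e_1,\qquad\nu=2^{-1/2}\big(1,(d-1)^{-1/2},\dots,(d-1)^{-1/2}\big),$$

this gives $\|\tilde g_k\|_1=(1+\sqrt{d-1})/2$. A sparse gradient has become dense.

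*3) Coordinate MetaGrad:* We use the following published guarantee. Put $\ell_K=\ln(K+2)$ and $\ell'_K=\ln\ln(K+16)$.

**Proposition III.1** [9] *There is an absolute constant $C_0\ge1$ such that, for every $D_i>0$, one-dimensional MetaGrad on $[-D_i,D_i]$ has regret at most $C_0U_i(u)$, where*

$$U_i(u)=\min\Big\{\sqrt{V_i(u)\ell_K}+D_i\Gamma_i\ell_K,\ \ D_i\sqrt{a_i\ell'_K}+D_i\Gamma_i\ell'_K\Big\}.$$

*This holds for every gradient sequence, every $K$, and every $|u_i|\le D_i$, without prior knowledge of $\Gamma_i$ or $K$.*

Coordinate MetaGrad runs one copy on each side of a box.

## IV. Reductions and Their ϵ-Approximations

Both efficient reductions use the following device, which we call a *filter*. Its parameters are $\Gamma,\lambda>0$ and $\eta\in(0,1]$. Put $\alpha=\eta/(16\Gamma^2)$ and $A_0=0\in\mathbb R^{p\times p}$.

In iteration $k$, the filter is given an injective matrix $L_k\in\mathbb R^{p\times b}$ with $\|L_k\|\le1$. It announces the function

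$$\phi_k(v)=\max_{\|m\|\le\Gamma}\Big\{\langle m,v\rangle-\frac12\|m\|_{W_k}^2\Big\},\qquad W_k=\lambda\alpha(2+\eta)L_k^\top e^{A_{k-1}}L_k.\tag{3}$$

Since $W_k\succ0$, this function is convex, coercive, and differentiable, and its gradient is the maximizer in (3). For $b=1$ it is a Huber function, quadratic near zero and affine on either side.

The filter then receives $v_k,g_k\in\mathbb R^b$ with $\|g_k\|\le\Gamma$, and sets

$$m_k=\nabla\phi_k(v_k),\qquad r_k=g_k-m_k,$$

$$A_k=A_{k-1}+\alpha L_k\big(r_kr_k^\top-(1+\eta)g_kg_k^\top\big)L_k^\top.$$

**Lemma IV.1** *Let $\Phi_k=\operatorname{tr}e^{A_k}$. For all such inputs and all $K$,*

$$\sum_{k\le K}\langle r_k,v_k\rangle\le\lambda(p-\Phi_K),\tag{4}$$

$$\sum_{k\le K}L_kr_kr_k^\top L_k^\top\preceq(1+\eta)\sum_{k\le K}L_kg_kg_k^\top L_k^\top+\frac{16\Gamma^2}{\eta}(\ln\Phi_K)I.\tag{5}$$

### A. Bounds that depend on the second-moment matrix

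Partition the coordinates into $N$ blocks. A superscript $(j)$ denotes restriction to block $j$. The choice $N=1$ treats the full matrix $G$, and $N=d$ treats its diagonal.

**Algorithm 1** (parameters $\Gamma,\rho>0$ and $\eta\in(0,1]$). Run one filter on each block, with $L_k=I$ and $\lambda=\rho/d$. In iteration $k$:

1. Read $z_k$ from the base algorithm.
2. Output $x_k\in\operatorname{argmin}_{x\in X}\sum_j\phi_k^{(j)}(x^{(j)}-z_k^{(j)})$.
3. Receive $g_k$, and give each filter its block of $v_k=x_k-z_k$ and of $g_k$.
4. Pass $\tilde g_k=r_k$ to the base algorithm.

**Theorem IV.1** *Suppose that $\|g_k^{(j)}\|\le\Gamma$ for all $k$ and $j$. With any base algorithm, Algorithm 1 satisfies $\|\tilde g_k^{(j)}\|\le2\Gamma$, and the following hold.*

i) *For every $K$, there is a number $\tau\ge0$, depending on the run, such that for all $u\in X$ and all $j$,*

$$R_K(u)\le\tilde R_K(u)+\rho(1-\tau),\qquad\tilde G^{(j)}\preceq(1+\eta)G^{(j)}+\frac{16\Gamma^2}{\eta}(\ln d+\tau)I.$$

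ii) *Suppose that $\|x_k-z_k\|\le D$ for all $k$, and take $\rho=\Gamma D\sqrt N$. Suppose that the base algorithm guarantees $\tilde R_K(u)\le B_K(u,(\tilde G^{(j)})_j)$ on inputs with block norms at most $2\Gamma$, where $B_K$ is nondecreasing in the semidefinite order. Then, for all $u\in X$,*

$$R_K(u)\le B_K\Big(u,\Big((1+\eta)G^{(j)}+\frac{16\Gamma^2}{\eta}\ln(3dK)\,I\Big)_j\Big)+\Gamma D\sqrt N.$$

The reduction does not know $B_K$. For $N=1$, the matrix inequality controls $\sum_k\|\tilde g_k\|_H^2$ for all $H\succeq0$ simultaneously.

The next result shows that, for $N=d$, no multiplicative factor can replace the logarithmic term.

**Proposition IV.1** *Let $d\ge2$, $\rho>0$, $X=\{x:\sum_ix_i=0\}$, and $z_k=(4\rho/d)\mathbf 1$. Suppose that a deterministic reduction guarantees $R_K(u)\le\tilde R_K(u)+\rho$ for all $K$, all $u\in X$, and all gradients with $\|g_k\|_\infty\le1$. Then, for $K=\lfloor\log_2d\rfloor$, some such sequence has a coordinate with $a_i=0$ and $\tilde a_i\ge K/16$.*

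### B. Bounds that also depend on the iterates

The problem of [9] has two further difficulties. The quantity $\tilde V_i$ involves the infeasible points $z_k$, and no gradient bound is known in advance. Let $X\subset Y=\prod_i[-D_i,D_i]$ with all $D_i>0$, and let the base algorithm have outputs in $Y$.

**Algorithm 2.** In iteration $k$:

1. Read $z_k$. Let $\gamma_{k,i}$ be the least integer power of two that is at least $\max_{j<k}|g_{j,i}|$. Set $\gamma_{k,i}=0$ if no earlier $g_{j,i}$ is nonzero.
2. Whenever $\gamma_{k,i}$ changes, start a new filter on coordinate $i$ with $\Gamma=\gamma_{k,i}$, $\eta=1$, and $\lambda=\gamma_{k,i}D_i$. Give the current filter $L_k=2^{-1/2}(1,z_{k,i}/D_i)^\top$. While $\gamma_{k,i}=0$, use $\phi_{k,i}=0$ and $m_{k,i}=r_{k,i}=0$.
3. With $c_{k,i}=\gamma_{k,i}/D_i$, output
$$x_k\in\operatorname*{argmin}_{x\in X}\sum_i\Big\{\phi_{k,i}(x_i-z_{k,i})+\frac{c_{k,i}}2(x_i-z_{k,i})^2\Big\}.$$
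4. Receive $g_k$, and clip $g_{k,i}$ to $[-\gamma_{k,i},\gamma_{k,i}]$ to obtain $\bar g_{k,i}$. Give filter $i$ the inputs $v_{k,i}=x_{k,i}-z_{k,i}$ and $\bar g_{k,i}$.
5. Pass $\tilde g_{k,i}=r_{k,i}-c_{k,i}v_{k,i}$ to the base algorithm, which is never restarted.

**Theorem IV.2** *For every gradient sequence and every $K$, Algorithm 2 has the following properties.*

i) *We have $\tilde\Gamma_i\le8\Gamma_i$, and there are numbers $E_i\ge0$ such that, for all $u\in X$,*

$$R_K(u)\le\tilde R_K(u)+\sum_i(10D_i\Gamma_i-E_i),$$

$$\tilde V_i(u)\le8V_i(u)+256D_i\Gamma_iE_i,\qquad D_i^2\tilde a_i\le4D_i^2a_i+128D_i\Gamma_iE_i.$$

ii) *If the base algorithm is Coordinate MetaGrad on $Y$, then*

$$R_K(u)\le C_1\sum_iU_i(u)\quad(u\in X),\qquad C_1=64C_0^2+8C_0+10.$$

The bound in ii) involves only the true gradients and the feasible iterates, as requested in [9].

The filters use $2\times2$ matrices, so they cost $O(d)$ operations per iteration. Step 3 differs from the diagonal projection in (2) only in that each scalar quadratic is replaced by a convex function with at most three quadratic pieces. For a Euclidean ball, an $\ell_1$ ball, or a simplex, it reduces to a search over one Lagrange multiplier, with $O(d)$ work per trial value.

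### C. Transfer without loss

With unrestricted computation, even the constant factors can be removed.

**Theorem IV.3** *Let $X\subset Y$ be nonempty compact convex sets, and let $\mathcal G\subset\mathbb R^d$ contain a neighborhood of zero. Let $\mathcal C\subset\mathbb R^p$ be a closed convex cone. Let $q:Y\times\mathbb R^d\to\mathcal C$ and $B:X\times\mathcal C\to\mathbb R$ be continuous, with $q(x,tg)=t^2q(x,g)$ for $t\ge0$. Suppose that an online algorithm with outputs in $Y$ satisfies*

$$R_K(u)\le B\Big(u,\sum_{k\le K}q(x_k,g_k)\Big)$$

*for all $K$, all $u\in X$, and all gradient sequences in $\mathcal G$. Then so does an online algorithm with outputs in $X$. If $q$ does not depend on $x$, then $Y=\mathbb R^d$ is also allowed.*

### D. Comparison with nondecreasing preconditioners

Let $X$ be compact. An algorithm with outputs in $X$ is *$\kappa$-competitive* if there is $C<\infty$ such that

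$$\max_{u\in X}R_K(u)\le\kappa\Psi_K+C$$

for all $K$ and all gradients with $\|g_k\|_\infty\le1$. Unlike the notion in [2], this one allows an additive constant, which may depend on $X$.

**Theorem IV.4**

i) *On every compact convex $X\subset\mathbb R^d$, Algorithm 1 with $N=d$ and a suitable base algorithm is $\kappa_d$-competitive, where*

$$\kappa_d=\sqrt2\big(3\sqrt{\ln(3d)}+4\big),\qquad C=46w\ln(3d).$$

ii) *For all large $d$, there is a polytope in $\mathbb R^d$ on which every $\kappa$-competitive algorithm has $\kappa\ge c\sqrt{\ln d}$, where $c>0$ is an absolute constant.*

iii) *For $d\ge2$, let $n=\lfloor\sqrt d\rfloor$ and*

$$X=\operatorname{conv}\big(\{\pm e_1,\dots,\pm e_d\}\cup\{\pm n^{-1/2}\}^d\big).$$

*Every $\kappa$-competitive algorithm of the form (2) on $X$ has $\kappa\ge\sqrt n/12$.*

The lower bounds concern actual regret on worst-case gradient sequences. We do not claim them for a fixed objective $f$.

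### E. ϵ-approximation

For batch size $s$, define

$$M_s=\inf_{H\succ0\text{ diagonal}}D_H\sup_{x\in X}\Big(\|\nabla f(x)\|_{H^{-1}}^2+\frac1s\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|_{H^{-1}}^2\Big)^{1/2}.$$

Criterion (1) is an average and does not by itself make any iterate nearly stationary. We therefore also consider a Goldstein-type Frank–Wolfe gap, as in [13]:

$$\operatorname{gap}_\delta(y)=\inf_g\max_{u\in X}\langle g,y-u\rangle,$$

where $g$ ranges over the convex hull of $\{\nabla f(x):x\in X,\ \|x-y\|\le\delta\}$.

**Corollary IV.1** *Suppose that (C1)–(C4) hold and that $X$ is compact.*

i) *The algorithm of Theorem IV.4 i), applied to $\nabla f_{\mathcal S}(x_k)/\Gamma$, satisfies (1) after*

$$K=O\Big(1+\frac{M_s^2\ln(3d)}{\epsilon^4}+\frac{\Gamma w\ln(3d)}{\epsilon^2}\Big)$$

*iterations, using $sK$ sample gradients.*

ii) *Let $0<\delta\le\operatorname{diam}X$, and let $\Delta>0$ bound $\max_Xf-\min_Xf$. Then $\lceil2\Delta\operatorname{diam}X/(\delta\epsilon^2)\rceil$ runs, each with length of the order in i), produce $y\in X$ with $\mathbb E\operatorname{gap}_\delta(y)\le\epsilon^2$.*

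iii) *Suppose that there are $x^\star\in X$, $\mu>0$, and $\beta\in(0,1]$ such that every $x\in X$ satisfies $\langle x-x^\star,\nabla f(x)\rangle\ge0$ and the coordinate Bernstein condition*

$$\sum_i(x_i-x_i^\star)^2\,\mathbb E\big[(\nabla f_{\mathcal S}(x))_i^2\big]\le\mu\langle x-x^\star,\nabla f(x)\rangle^\beta.$$

*Then, for the algorithm of Theorem IV.2 ii), the left side of (1) at $u=x^\star$ is at most*

$$\Big(\frac{4C_1^2\mu d\ell_K}{K}\Big)^{1/(2-\beta)}+\frac{2C_1\Gamma\ell_K\sum_iD_i}{K}.$$

Part iii) extends the fast rates of Coordinate MetaGrad [9] beyond boxes. For $\beta=1$, it gives (1) at $u=x^\star$ after $O(\epsilon^{-2}\log\epsilon^{-1})$ iterations.

## V. Conclusion

A projection that learns its own metric can impose a convex constraint while controlling the gradients in all Euclidean norms at once. For bounded gradients and iterates, this transfers regret bounds that are monotone in the second-moment matrix, at the cost of a factor $1+\eta$ and a logarithmic term in that matrix. A variant extends Coordinate MetaGrad to every compact convex set. We have not determined how many ordinary Euclidean projections would be needed to obtain the same guarantees.

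## Supplementary Material

### A. Proof of Lemma IV.1

Fix $k$ and put

$$P=\alpha L_kr_kr_k^\top L_k^\top,\qquad Q=\alpha L_kg_kg_k^\top L_k^\top,\qquad Z=P-(1+\eta)Q.$$

Since $\|r_k\|\le2\Gamma$, we have $\|P\|\le\eta/4$, $\|Q\|\le\eta/16$, and $\|Z\|\le1$. Also,

$$Z^2\preceq2P^2+2(1+\eta)^2Q^2\preceq\frac\eta2(P+Q).$$

Hence $e^Z\preceq I+Z+Z^2\preceq I+(1+\eta/2)(P-Q)$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+Z}\le\operatorname{tr}(e^Ae^Z)$ for symmetric $A$ and $Z$. Together with the definition of $W_k$, it gives

$$\lambda(\Phi_k-\Phi_{k-1})\le\frac12\big(\|r_k\|_{W_k}^2-\|r_k+m_k\|_{W_k}^2\big)\le-\langle r_k,W_km_k\rangle.$$

The vector $g_k$ is feasible in (3). Optimality of $m_k$ therefore gives $\langle v_k-W_km_k,g_k-m_k\rangle\le0$. Thus

$$\langle r_k,v_k\rangle\le\langle r_k,W_km_k\rangle\le\lambda(\Phi_{k-1}-\Phi_k).$$

Summing and using $\Phi_0=p$ proves (4). Inequality (5) is $A_K\preceq(\ln\Phi_K)I$ divided by $\alpha$. ∎

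### B. Proof of Theorem IV.1

The bound $\|\tilde g_k^{(j)}\|\le2\Gamma$ follows from $\|m_k^{(j)}\|\le\Gamma$.

i) Optimality of $x_k$ gives $\langle m_k,x_k-u\rangle\le0$ for $u\in X$. Therefore

$$\langle g_k,x_k-u\rangle\le\langle r_k,x_k-u\rangle=\langle\tilde g_k,z_k-u\rangle+\langle r_k,v_k\rangle.$$

Let $\Phi=\sum_j\Phi_K^{(j)}$. Summing (4) over the blocks yields

$$\sum_{k\le K}\langle r_k,v_k\rangle\le\rho(1-\Phi/d).\tag{6}$$

Put $\tau=\ln\max\{1,\Phi/d\}$. Then $\tau\le\Phi/d$, which proves the regret inequality. Moreover, $\ln\Phi_K^{(j)}\le\ln d+\tau$, so (5) proves the matrix inequality.

ii) We have $|\langle r_k,v_k\rangle|\le2\Gamma D\sqrt N=2\rho$. By (6), $\Phi/d\le1+2K$, so $\tau\le\ln(3K)$. Apply i) and the monotonicity of $B_K$. ∎

### C. Proof of Proposition IV.1

The affine function $R_K-\tilde R_K$ is bounded above on the subspace $X$, so it is constant there. This holds for every $K$, and hence $\tilde g_k=g_k+t_k\mathbf 1$ for scalars $t_k$.

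Put $p_k=(z_k-x_k)/(4\rho)$. Its entries sum to one, and the assumed guarantee becomes

$$\sum_{k\le K}\big(-\langle g_k,p_k\rangle-t_k\big)\le\frac14.$$

Start with a set of $2^K$ coordinates. In iteration $k$, split the current set into equal halves. Keep the half on which the positive part of $p_k$ has the smaller sum. Set $g_{k,j}=-1$ if $j$ is outside the kept half and $p_{k,j}>0$, and set $g_{k,j}=0$ otherwise.

Then $-\langle g_k,p_k\rangle\ge1/2$, so $\sum_kt_k\ge K/2-1/4\ge K/4$. The last remaining coordinate has $a_i=0$ and $\tilde a_i=\sum_kt_k^2\ge K/16$. ∎

### D. Proof of Theorem IV.2

i) Fix a coordinate and omit its index, so that $\Gamma$ now means $\Gamma_i$. An *epoch* is a maximal interval in $\{1,\dots,K\}$ on which $\gamma_k$ has a constant positive value $\gamma_e$. Then $\gamma_e\le2\Gamma$ and $\sum_e\gamma_e\le4\Gamma$.

Outside the epochs, $\bar g_k=\tilde g_k=0$. Within an epoch, $|v_k|\le2D$ gives $|\tilde g_k|\le4\gamma_e\le8\Gamma$.

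Let $\Phi_e$ be the final potential of the filter in epoch $e$, and define

$$E_e=\gamma_eD\Phi_e+\frac{\gamma_e}D\sum_{k\in e}v_k^2,\qquad E=\sum_eE_e.$$

By (4) with $p=2$,

$$\sum_k\tilde g_kv_k\le\sum_e(2\gamma_eD-E_e)\le8D\Gamma-E.\tag{7}$$

The clipping error $|g_k-\bar g_k|$ is at most the increase of $\max_{j\le k}|g_j|$ in iteration $k$. Hence

$$\sum_k|g_k-\bar g_k|\,|x_k-u|\le2D\Gamma.\tag{8}$$

In vector notation, the gradient of the objective in Step 3 at $x_k$ is $\bar g_k-\tilde g_k$. Optimality gives, for $u\in X$,

$$\langle\bar g_k,x_k-u\rangle\le\langle\tilde g_k,z_k-u\rangle+\langle\tilde g_k,v_k\rangle.$$

Summing over $k$, and using (7) and (8) in each coordinate, proves the regret inequality.

Return to one coordinate and one epoch. Test (5) on the vector $\sqrt2(-u,D)^\top$. Its squared norm is at most $4D^2$, and its inner product with $L_k$ is $z_k-u$. Since $\ln\Phi_e\le\Phi_e$,

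$$\sum_{k\in e}r_k^2(z_k-u)^2\le2\sum_{k\in e}\bar g_k^2(z_k-u)^2+64\gamma_e^2D^2\Phi_e.$$

We also have

$$\bar g_k^2(z_k-u)^2\le2g_k^2(x_k-u)^2+2\gamma_e^2v_k^2,\qquad\tilde g_k^2\le2r_k^2+2\gamma_e^2v_k^2/D^2.$$

Using $|z_k-u|\le2D$, we obtain

$$\sum_{k\in e}\tilde g_k^2(z_k-u)^2\le8\sum_{k\in e}g_k^2(x_k-u)^2+16\gamma_e^2\sum_{k\in e}v_k^2+128\gamma_e^2D^2\Phi_e.$$

The last two terms total at most $128\gamma_eDE_e\le256\Gamma DE_e$. Summing over epochs proves the bound on $\tilde V$.

Testing (5) on $\sqrt2(D,0)^\top$ gives, in the same way,

$$D^2\sum_{k\in e}\tilde g_k^2\le4D^2\sum_{k\in e}g_k^2+64\gamma_e^2D^2\Phi_e+2\gamma_e^2\sum_{k\in e}v_k^2.$$

The last two terms total at most $128\Gamma DE_e$, which proves the bound on $\tilde a$.

ii) By Proposition III.1 and i), the regret of the base algorithm in one coordinate is at most

$$C_0\sqrt{8V\ell_K}+16C_0\sqrt{D\Gamma E\ell_K}+8C_0D\Gamma\ell_K\le C_0\sqrt{8V\ell_K}+E+(64C_0^2+8C_0)D\Gamma\ell_K.$$

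The same calculation applies with $(D^2a,\ell'_K)$ in place of $(V,\ell_K)$. Take the smaller bound in each coordinate and substitute it into i). The terms $E_i$ cancel, and $\ell_K,\ell'_K\ge1$ completes the proof. ∎

### E. Proof of Theorem IV.3

Fix $\delta>0$ so small that $\mathcal G$ contains the ball of radius $\delta$. Before each real iteration, inspect the output $z$ of the given algorithm. While $\operatorname{dist}(z,X)>\delta$, feed it the artificial gradient

$$\frac\delta j\cdot\frac{z-P_{X,I}(z)}{\|z-P_{X,I}(z)\|},$$

where $j$ counts all artificial gradients, including this one.

This gradient adds at least $\delta^2/j$ to the regret against every $u\in X$. By homogeneity of $q$ and compactness, all artificial gradients together add only $O(\delta^2\sum_jj^{-2})=O(\delta^2)$ to the second argument of $B$. An infinite loop would thus make the regret diverge while its bound stayed bounded. So every loop ends, at a point $z_k^\delta$ within distance $\delta$ of $X$. We then feed the real gradient $g_k$.

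Discarding the nonnegative regret of the artificial iterations gives

$$\sum_{k\le K}\langle g_k,z_k^\delta-u\rangle\le B\Big(u,\sum_{k\le K}q(z_k^\delta,g_k)+O(\delta^2)\Big).$$

Fix a free ultrafilter on the positive integers, and let $x_k$ be the limit of the bounded sequence $z_k^{1/n}$ along it. Then $x_k\in X$, and $x_k$ depends only on $g_1,\dots,g_{k-1}$. Continuity of $q$ and $B$ gives the claim. ∎

### F. Proof of Theorem IV.4

**Part i).** We may assume that $0\in X$ and $w>0$. Put $\ell=\ln(3d)$. We first construct a base algorithm for coordinate $i$ with inputs $|\tilde g_{k,i}|\le2$. Let $\mathcal T=\{2^{-j}:j\ge2\}$ and

$$F(\theta,a)=\frac{w_i}d\sum_{t\in\mathcal T}\frac{e^{-t^2a}\cosh(t\theta)-1}t.$$

This series and its derivative in $\theta$ converge locally uniformly. The algorithm outputs $\partial_\theta F(\theta,a)$, where $-\theta$ is the sum of its past inputs and $a$ is the sum of their squares.

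Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,

$$F(\theta-g,a+g^2)\le F(\theta,a)-g\,\partial_\theta F(\theta,a)\qquad(|g|\le2).$$

As $F(0,0)=0$, the regret is at most $u_i\theta-F(\theta,a)$ at the final values of $\theta$ and $a$.

We have $\sum_t(1-e^{-t^2a})/t\le\sum_t\min\{ta,1/t\}\le4\sqrt a$. Therefore, for each $t\in\mathcal T$,

$$F(\theta,a)\ge\frac{w_ie^{-t^2a}}{dt}\big(\cosh(t\theta)-1\big)-\frac{4w_i\sqrt a}d.$$

For $c>0$, we have $\sup_y\{uy-c(\cosh y-1)\}\le|u|\ln(1+2|u|/c)$. Since $|u_i|\le w_i$, the regret is at most

$$|u_i|(ta+\ell/t)+4w_i\sqrt a/d.$$

This also holds trivially if $w_i=0$. Choose the largest $t\in\mathcal T$ with $t^2a\le\ell$, and sum over the coordinates:

$$\tilde R_K(u)\le\sum_i\Big(3\sqrt\ell\,|u_i|+\frac{4w_i}d\Big)\sqrt{\tilde a_i}+4w\ell.$$

Apply Theorem IV.1 i) with $N=d$, $\Gamma=\eta=1$, and $\rho=14w$. It gives $\sqrt{\tilde a_i}\le\sqrt{2a_i}+4\sqrt{\ell+\tau}$. By Cauchy–Schwarz, $\sum_i|u_i|\sqrt{a_i}\le\Psi_K$. Also $w_i\sqrt{a_i}\le\Psi_K$, because $H_{ii}w_i^2\le D_H^2$ for diagonal $H$. Consequently,

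$$R_K(u)\le\kappa_d\Psi_K+28w\sqrt{\ell(\ell+\tau)}+4w\ell+14w(1-\tau).$$

Since $\sqrt{\ell(\ell+\tau)}\le\ell+\tau/2$, the right side is at most $\kappa_d\Psi_K+46w\ell$.

**Part ii).** Let $m\ge2$ be the largest integer with $4m^7\le d$, and choose a prime $p\in[m^3,2m^3]$. Index $mp^2\le d$ of the coordinates by $\{1,\dots,m\}\times\mathbb F_p^2$. For a word $v\in\{1,\dots,m\}^t$ with $1\le t\le m$, let

$$S_v=\Big\{\Big(t,\ y,\ \sum_{j=1}^tv_jy^{t-j}\Big):y\in\mathbb F_p\Big\}.$$

Each set has $p$ elements. Sets of distinct words share fewer than $m$ elements. They are disjoint if the words have different lengths or differ only in their last letter.

For a word $\omega$ of length $m$, let $u_\omega$ be the indicator vector of the union of the sets of its nonempty prefixes. Let $X=\operatorname{conv}\{u_\omega\}$.

Generate gradients in $m$ stages, starting from the empty word $v$. For each letter $c$, send $T$ gradients $\pm\mathbf 1_{S_{vc}}$ with independent fair signs. Append to $v$ a letter whose sum of signs is smallest, and call the other words $vc$ *rejected*. Let $\omega$ be the final word.

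The expected loss of any algorithm is zero. By the central limit theorem and uniform integrability,

$$\mathbb ER_K(u_\omega)=mp\sqrt T\,(\mu_m+o(1))\qquad(T\to\infty),$$

where $\mu_m=\Theta(\sqrt{\ln m})$ is the expected maximum of $m$ independent standard Gaussians.

Let $H$ be diagonal, with entry $m$ on the sets of rejected words and $1$ elsewhere. Then $\sum_k\|g_k\|_{H^{-1}}^2\le2mpT$.

There are fewer than $m^2$ rejected words, and any word $\omega'$ has at most one rejected prefix. Thus the support of $u_{\omega'}$ meets the rejected sets in at most $p+m^3\le2p$ coordinates. Hence $\|u_{\omega'}\|_H^2\le3mp$, so $D_H^2\le12mp$ and $\Psi_K\le5mp\sqrt T$. Letting $T\to\infty$ gives $\kappa\ge\mu_m/5$.

**Part iii).** Send $g_1=0$, so that $x_2=x_1$. Fix an integer $\Lambda$ such that $\operatorname{tr}H_1\le b:=\Lambda d/2$. Let $\delta=1/J$ for a large integer $J$. Constants in $O(\cdot)$ depend only on $d$, $\Lambda$, and $H_1$.

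*Step 1: steering the iterates.* We choose reference points $y_k\in X$, with $y_2=x_2$ and $s_k:=y_k-y_{k+1}=O(\delta)$. In iterations $k=2,\dots,T$, all of which will satisfy $\operatorname{tr}H_{k-1}\le b$, we send

$$g_k=H_{k-1}(x_k-y_{k+1}).$$

Put $\xi_k=x_k-y_k$ and $Q_k=H_k-H_{k-1}\succeq0$. Then

$$x_k-H_k^{-1}g_k-y_{k+1}=H_k^{-1}Q_k(\xi_k+s_k).$$

Projection is nonexpansive in the $H_k$-norm, and $H_1\preceq H_k\preceq bI$ for $k<T$. Hence

$$\|\xi_{k+1}\|\le O(\operatorname{tr}Q_k)\,(\|\xi_k\|+\|s_k\|)\qquad(k<T).$$

Since $\sum_{k<T}\operatorname{tr}Q_k\le b$, Gronwall's inequality gives $\max_{k\le T}\|\xi_k\|=O(\delta)$. Summing the recursion then gives $\sum_{k\le T}\|\xi_k\|=O(\delta)$.

In particular, $g_k=H_{k-1}s_k+O(\|\xi_k\|)=O(\delta)$. Since $H_T\succeq H_1$, the last step also has length $O(\delta)$, so $x_{T+1}=y_{T+1}+O(\delta)$. Expanding $\langle H_{k-1}s_k,y_k\rangle$ into squares and telescoping, we obtain

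$$\sum_{k\le T}\langle g_k,x_k\rangle+\frac12\|x_{T+1}\|_{H_{T-1}}^2\ge\frac12\sum_{k=2}^{T-1}\|y_{k+1}\|_{Q_k}^2+\frac12\sum_{k=2}^T\|s_k\|_{H_{k-1}}^2-O(\delta).\tag{9}$$

*Step 2: the reference path.* For $i=1,\dots,d$ in turn, move $y$ to $e_i/2$ in $J$ equal steps. If the latest matrix then has $(i,i)$ entry above $\Lambda$, skip this coordinate. Otherwise, perform a *burst* of $\Lambda^2J^2$ iterations with $s_k=\pm\delta H_{k-1}^{-1}e_i$ and alternating signs.

The inverses $H_k^{-1}$ have total variation at most $\operatorname{tr}H_1^{-1}$. Summation by parts shows that $y_k=e_i/2+O(\delta)$ throughout a burst. These points lie in $X$ for small $\delta$, because $X$ contains the unit $\ell_1$ ball.

Let $h$ be the $(i,i)$ entry of the last matrix $H_{k-1}$ used in a completed burst. Since $(H^{-1})_{ii}\ge1/H_{ii}$, the burst contributes to the right side of (9) at least

$$\frac{h-\Lambda}8+\frac{\Lambda^2}{2h}-O(\delta)\ge\frac{3\Lambda}8-O(\delta).$$

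Stop at the first iteration $T$ after which either $n$ bursts are complete or $\operatorname{tr}H_T>b$. One of these must happen. Otherwise, more than $d-n\ge d/2$ coordinates would be skipped, forcing the trace above $b$.

*Step 3: the final gradients.* If $n$ bursts are complete, let $\bar H=H_{T-1}$. Otherwise, let $\bar H$ be the matrix of trace $b$ on the segment from $H_{T-1}$ to $H_T$. By averaging over signs, some $u_0\in\{\pm n^{-1/2}\}^d$ satisfies $\|u_0\|_{\bar H}^2\ge\operatorname{tr}\bar H/n$.

For $u\in\{u_0,-u_0\}$, put $\varrho=\|x_{T+1}-u\|_{\bar H}$ and send $J$ copies of $\delta\bar H(x_{T+1}-u)$. All later matrices dominate $\bar H$, so each iteration moves the iterate by at most $\delta\varrho$ in the $\bar H$-norm. These iterations add regret against $u$ of at least

$$\sum_{j=0}^{J-1}\delta(1-j\delta)\varrho^2\ge\varrho^2/2.$$

The average of $\varrho^2$ over the two choices of $u$ is $\|x_{T+1}\|_{\bar H}^2+\|u_0\|_{\bar H}^2$. The average regret of the first $T$ iterations is $\sum_{k\le T}\langle g_k,x_k\rangle$. By (9) and $\bar H\succeq H_{T-1}$, one choice has total regret at least

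$$\min\Big\{\frac{3\Lambda n}8,\ \frac b{2n}\Big\}-O(\delta)\ge\frac{\Lambda n}4-O(\delta).$$

*Step 4: the benchmark.* At most $n$ bursts are started. Let $H$ be diagonal, with entry $1$ on their coordinates and $n/d$ elsewhere. Every generator of $X$ has squared $H$-norm at most $2$, so $D_H^2\le8$.

Each burst contributes at most $\Lambda^2+O(\delta)$ to $\sum_k\|g_k\|_{H^{-1}}^2$. The other $O(J)$ gradients contribute $O(\delta)$ in total. Hence $\Psi_K\le\Lambda\sqrt{8n}+O(\delta)$.

All gradients have size $O(\delta)$, so they are admissible for small $\delta$. Letting $\delta\to0$ yields $\Lambda n/4\le\kappa\Lambda\sqrt{8n}+C$. Letting $\Lambda\to\infty$ gives $\kappa\ge\sqrt n/12$. ∎

### G. Proof of Corollary IV.1

i) Let $g_k=\nabla f_{\mathcal S}(x_k)$. By unbiasedness, the left side of (1) equals $\mathbb ER_K(u)/K$. Jensen's inequality gives $\mathbb E\Psi_K\le M_s\sqrt K$. Theorem IV.4 i), rescaled by $\Gamma$, gives

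$$\frac1K\mathbb E\max_{u\in X}R_K(u)\le\frac{\kappa_dM_s}{\sqrt K}+\frac{46\Gamma w\ln(3d)}K.\tag{10}$$

This proves i).

ii) We use the conversion of [13], [14]. Put $\sigma=\delta/\operatorname{diam}X$. Given $y\in X$, run the algorithm for $K$ iterations, but evaluate $g_k$ at $y+\sigma\zeta_k(x_k-y)$, where the $\zeta_k$ are independent and uniform on $[0,1]$. These points lie in $X$, within distance $\delta$ of $y$, and (10) still holds. Let $y^+=y+\sigma(x_k-y)$ for a uniformly random $k$.

Since $f$ is Lipschitz on $X$, integration along segments gives

$$\frac1K\sum_k\mathbb E\langle g_k,x_k-y\rangle=\frac{\mathbb E[f(y^+)-f(y)]}\sigma.$$

In $\max_u\langle\cdot,y-u\rangle$, replacing the average of the $g_k$ by the average of the true gradients costs at most $M_s/\sqrt K$ in expectation. This follows from Cauchy–Schwarz and the orthogonality of martingale differences. Thus

$$\mathbb E\operatorname{gap}_\delta(y)\le\frac{\mathbb E[f(y)-f(y^+)]}\sigma+\frac{(\kappa_d+1)M_s}{\sqrt K}+\frac{46\Gamma w\ln(3d)}K.$$

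Choose $K$ so that the last two terms total at most $\epsilon^2/2$. Repeat from $y^+$ for the stated number of runs, and return the point $y$ of a uniformly chosen run. The first term telescopes, and its average is at most $\epsilon^2/2$.

iii) Let $\bar R=\mathbb ER_K(x^\star)/K\ge0$. The Bernstein condition and concavity give $\mathbb E\sum_iV_i(x^\star)\le\mu K\bar R^\beta$. By Theorem IV.2 ii) and Cauchy–Schwarz,

$$\bar R\le C_1\Big(\frac{\mu d\ell_K\bar R^\beta}K\Big)^{1/2}+\frac{C_1\Gamma\ell_K\sum_iD_i}K.$$

One of the two terms is at least $\bar R/2$. Solving for $\bar R$ in each case proves the claim. ∎
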